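# The Smallest Regret of Soft Tree Bandits over All Decision Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwazaki and Suzumura proved an $O(\sqrt T\ln^dT)$ regret bound for rewards in the tangent-kernel space of a soft tree ensemble on $\mathbb S^{d-1}$. We determine how far this bound can be lowered, first by changing the algorithm and then by changing the decision function of the trees. We study expected regret with a fixed action set, a known horizon, and fixed dimension and depth.

For their error-function trees, the minimax regret is $\Theta(\sqrt{T\ln^{d-1}T})$. No fixed symmetric, monotone, Lipschitz decision function achieves $o(\sqrt{T(\ln T/\ln\ln T)^{d-1}})$, and we construct one that attains this order. If the decision function may depend on $T$, with mean slope bounded away from zero, the best order is $\sqrt{T\ln^{(d-1)/2}T}$. At depth two or more, a ramp decision function reproduces the hypothesis space of deep ReLU networks, which confirms a conjecture of those authors. All the rates follow from a characterization of minimax regret, with no logarithmic gap, for every dot-product kernel with nonnegative Taylor coefficients.

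## 1 Introduction

A soft tree routes its input through a decision function at each internal node. A large ensemble of such trees is described by the tree neural tangent kernel (TNTK) [12]. Iwazaki and Suzumura [10] used this kernel to analyze their bandit algorithm ST-UCB. With the error function as the decision function, they obtained regret $O(\sqrt T\ln^dT)$, on a hypothesis space smaller than that of a ReLU network.

They left open whether this behavior comes from the tree structure or from the decision function. They also conjectured that a rougher decision function would recover the ReLU hypothesis space. Their question has a counterpart in the other direction: can a smoother decision function reduce the regret, and where does the reduction stop?

The candidates differ only in logarithmic factors, so the answer requires regret bounds that are tight up to constants. We prove such bounds and then optimize over the decision function.

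**Related works.** Elimination algorithms achieve regret $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximum information gain [5, 14]. Even without those factors, the estimate $\gamma_T=O(\ln^dT)$ of [10] gives only $O(\sqrt{T\ln^dT})$.

The closest work is by Ma and Scarlett [15], who prove a general lower bound in terms of an effective dimension. They match it for certain rough kernels, such as Matérn kernels of smoothness below two. A gap of $\sqrt{\ln T}$ remains for the smooth kernels they treat. The lower half of our Theorem 3.1 is their argument specialized to the sphere, and our contribution to that theorem is the matching upper half. Iwazaki [9] had earlier built hard instances from spherical harmonics for the squared exponential kernel. Janz et al. [11] bound effective dimension by a rank plus a residual, as in our Lemma A.1(d), and find its order for several classes of stationary kernels.

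Hermite expansions are an established way to relate activations to kernel spectra [7, 16]. The spectrum of the deep ReLU tangent kernel is due to Bietti and Bach [3]. Our algorithm calls MOSS [1] as a subroutine. Its analysis counts separated points on a complex variety by volume, an idea taken from Gromov [8].

**Contributions.**

- Sec. 3.1 gives an algorithm for nearly polynomial rewards whose regret contains no logarithm of the horizon, the degree, or the number of actions.
- Sec. 3.2 determines the minimax regret on fixed action sets for every decision function. It then proves lower bounds over all decision functions and gives examples that attain them.
- Sec. 4 shows that a fixed depth affects only constants, and proves the conjecture of [10] on hypothesis spaces for depth at least two.

## 2 Preliminaries

**Problem setting.** Let $d\ge2$ and let $\mathcal X\subset\mathbb S^{d-1}$ be finite. In round $t$, the learner selects $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\zeta_t$. Given the past and $x_t$, the noise $\zeta_t$ has a centered $\nu$-sub-Gaussian law that depends only on $x_t$. The reward $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. The learner knows $k,B,\nu$ and $T$. Define

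$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big),\qquad \mathcal R_T(k)=\sup_{\mathcal X}\ \inf_{\text{policy}}\ \sup_{f,\ \text{noise}}\mathbb E R_T .$$

The model of [10] also allows changing action sets and history-dependent noise. Our lower bounds therefore apply to that model, while our upper bounds are claimed only for the one above.

**Soft tree kernels.** A *decision function* $\sigma$ is the distribution function of a bounded, even probability density. Let $g,g'$ be standard Gaussians with correlation $u$, and let $h_j$ be the orthonormal Hermite polynomials. Then

$$\sigma=\tfrac12+\sum_{j\text{ odd}}a_jh_j,\qquad \mathcal T(u):=\mathbb E\,\sigma(g)\sigma(g')=\tfrac14+\sum_{j\text{ odd}}a_j^2u^j .$$

We also have $\sigma'=\sum_j\sqrt j\,a_jh_{j-1}$ and $\mathcal T'(u)=\mathbb E\,\sigma'(g)\sigma'(g')$. We call $a_1=\mathbb E\sigma'(g)>0$ the *mean slope*.

For perfect binary trees of depth $D$ with standard Gaussian parameters, the TNTK at $u=x^\top x'$ is

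$$k_{\sigma,D}(u)=2^D\big(Du\,\mathcal T^{D-1}\mathcal T'+\mathcal T^D\big)=\frac{\mathrm d}{\mathrm du}\Big[u\,(2\mathcal T(u))^D\Big].\tag{1}$$

See [12] and [10, Eq. (16)]. The formula holds for every $\sigma$ above. Each of the $2^D$ leaves contributes $\mathcal T^D$ through its own parameter and $u\mathcal T'\mathcal T^{D-1}$ through each of its $D$ ancestors. Cross terms vanish because the leaf parameters are independent and centered.

**Effective dimension.** By a *dot-product kernel* we mean $k(u)=\sum_jb_ju^j$ with $b_j\ge0$ and $k(1)<\infty$. Kernel (1) is one. Under the uniform probability measure on the sphere,

$$k(x^\top z)=\sum_{n\ge0}\lambda_n\sum_{i=1}^{N_n}Y_{n,i}(x)Y_{n,i}(z)=\sum_{n\ge0}\lambda_nN_nP_n(x^\top z).$$

Here the $Y_{n,i}$ are orthonormal spherical harmonics, $N_n\asymp n^{d-2}$ for $n\ge1$, and $P_n$ is the Gegenbauer polynomial with $|P_n|\le P_n(1)=1$. Put

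$$\bar T=\frac{TB^2}{\nu^2},\qquad \tilde d_T=\sum_{n\ge1}N_n\min\{1,\bar T\lambda_n\},\qquad \tau_n^2=\sum_{m>n}\lambda_mN_m .$$

Unless stated otherwise, asymptotic notation treats $d,D,B,\nu$ and $\sigma$ as fixed.

## 3 Minimax regret of soft tree bandits

### 3.1 Proposed algorithm: Cell-MOSS

We describe the algorithm in a normalized setting.

**Assumption 3.1.** We have $\nu=1$ and $f(x)=\langle\theta,\Phi(x)\rangle$ in a real Hilbert space $\mathcal H$, with $\|\theta\|\le1$ and $\|\Phi(x)\|\le1$. An $\mathcal H$-valued polynomial $\psi$ of degree at most $n$, where $n\ge1$, satisfies $\psi(x)\ne0$ and $\|\Phi(x)-\psi(x)\|\le\tau$ on $\mathcal X$. The learner knows $\Phi,\psi,n$ and $\tau$.

**Partition into cells.** A union bound over actions would cost a logarithm. We avoid it by grouping actions whose estimation errors are strongly correlated. The next lemma shows that $O(n^{d-1})$ groups suffice, however unevenly the past samples are placed.

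**Lemma 3.1 (Cells).** *Let $v$ be an $\mathcal H$-valued polynomial of degree at most $n$ with no zero on $\mathcal X$, and let $U=v/\|v\|$. Then $\mathcal X$ has a partition into at most $2^{17d}n^{d-1}$ cells such that every cell $\mathcal C$ satisfies the following.*

1. *$\|U(x)-U(x')\|\le1/16$ for all $x,x'\in\mathcal C$.*
2. *$\mathbb E\max_{x\in\mathcal C}\langle\xi,U(x)\rangle^2\le(1+\sqrt d)^2$ for every random vector $\xi$ with $\mathbb Ee^{\langle\xi,w\rangle}\le e^{\|w\|^2/2}$ for all $w\in\mathcal H$.*

**Algorithm 1 (Cell-MOSS).** Set $K=\lceil2^{17d}n^{d-1}+1024\tau^2T\rceil$ and $\beta=21\sqrt d$. Let $S_0$ be the empty multiset. For $\ell=0,1,\dots$, put $\varepsilon=2^{-\ell}$ and perform these steps, stopping after $T$ rounds in total.

1. **Partition.** Let $G=I+\sum_{x\in S_\ell}\Phi(x)\otimes\Phi(x)$, $v=G^{-1/2}\psi$ and $s(x)=\|v(x)\|$. Apply Lemma 3.1 to $v$.
2. **Estimate.** Play every element of $S_\ell$ afresh. From these observations alone, form $\hat\theta=G^{-1}\sum_i y_i\Phi(x_i)$ and $\hat f=\langle\hat\theta,\psi\rangle$.
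3. **Find a baseline.** In each cell, select a maximizer of $\hat f-s^2/\varepsilon$. Run MOSS on the selected actions for $K4^\ell$ rounds. Let $m$ be the average reward observed in this run.
4. **Refine.** Let $A=\{x:s(x)>\varepsilon,\ \hat f(x)+\beta s(x)\ge m\}$. In each cell that meets $A$, choose one $z\in A$. Add $\lceil256/s(z)^2\rceil$ copies of each chosen $z$ to $S_\ell$ to obtain $S_{\ell+1}$.

The baseline comes from observed rewards because $\max\hat f$ can overestimate the optimum by more than a constant number of standard errors.

**Proposition 3.1.** *Under Assumption 3.1, Algorithm 1 satisfies $\mathbb ER_T\le C_d\big(\sqrt{n^{d-1}T}+\tau T\big)$, where $C_d$ depends only on $d$.*

Appendix B proves Lemma 3.1 and Proposition 3.1.

### 3.2 Theory of soft tree bandits

**Minimax regret for a given kernel.** Truncating the harmonic expansion supplies the polynomial $\psi$ and leads to the following result, proved in Appendix C.

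**Theorem 3.1.** *For every dot-product kernel, all $B,\nu>0$ and all $T\ge1$,*

$$\frac\nu4\sqrt{T\tilde d_T}\ \le\ \mathcal R_T(k)\ \le\ C_d\max\{\nu,B\sqrt{k(1)}\}\sqrt{T\tilde d_T},$$

*where $C_d$ depends only on $d$.*

**Rates for particular decision functions.** Let $\varphi$ be the characteristic function of the density $\sigma'$. For $p\in(0,2]$, we say that $\sigma$ has *order $p$* if, for some $C$ and all $\omega$,

$$C^{-1}e^{-C|\omega|^p}\le\varphi(\omega)\le Ce^{-|\omega|^p/C}.$$

**Theorem 3.2.** *For fixed $D\ge1$ and $\alpha>0$, the following orders hold up to constant factors as $T\to\infty$.*

| Decision function | $\mathcal R_T(k_{\sigma,D})$ |
|---|---|
| Ramp, $\min\{1,\max\{0,\frac12+\alpha z\}\}$ | $T^{(2d-1)/(2d)}$ |
| Any function of order $p$ | $\sqrt{T(\ln T)^{(d-1)(1/2+1/p)}}$ |
| Logistic, $(1+e^{-\alpha z})^{-1}$ | $\sqrt{T(\ln T)^{3(d-1)/2}}$ |
| Error function, $\frac12+\frac12\operatorname{erf}(\alpha z)$ | $\sqrt{T(\ln T)^{d-1}}$ |
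| Fejér, $\sigma'(z)=\frac{1-\cos\alpha z}{\pi\alpha z^2}$ | $\sqrt{T(\ln T/\ln\ln T)^{d-1}}$ |

On fixed action sets, the bound of [10] can therefore be improved by a factor of order $(\ln T)^{(d+1)/2}$, and by no more.

**Lower bounds over all decision functions.** A polynomial $\sigma$ would give a finite-rank kernel and regret $O(\sqrt T)$. However, $\sigma$ must take values in $[0,1]$. This requirement makes the Fejér rate optimal.

**Theorem 3.3 (Fixed decision function).** *There is $c_d>0$, depending only on $d$, such that for every decision function $\sigma$ and all $D,B,\nu$,*

$$\limsup_{T\to\infty}\frac{\mathcal R_T(k_{\sigma,D})}{\sqrt{T(\ln T/\ln\ln T)^{d-1}}}\ \ge\ c_d\,\nu .$$

A designer who knows $T$ can tune $\sigma$ to it. We then need a lower bound on the mean slope, since otherwise the kernel could be made nearly constant.

**Theorem 3.4 (Decision function tuned to the horizon).** *Fix $d,D,B,\nu$ and $a\in(0,1/15]$. As $T\to\infty$,*

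$$\inf_{\sigma:\ \mathbb E\sigma'(g)\ge a}\mathcal R_T(k_{\sigma,D})=\Theta\Big(\sqrt{T(\ln T)^{(d-1)/2}}\Big).$$

*This order is attained by $2$-Lipschitz clipped polynomials of degree $\Theta(\sqrt{\ln T})$.*

Appendix D proves Theorems 3.2–3.4, apart from the ramp rate, which is in Appendix E.

## 4 Comparison of soft trees and ReLU networks

**Comparison of regret.** Deep ReLU tangent kernels have eigenvalues of order $n^{-d}$ [3], so their minimax regret has the same order as the ramp's. The next lemma shows that the advantage found in [10] comes from the decision function: trees with a single split already have the same order of regret.

**Lemma 4.1.** *For every $\sigma$, $D$ and $T$, the effective dimensions of $k_{\sigma,D}$ and $k_{\sigma,1}$ agree up to factors depending only on $d$, $D$ and an upper bound on $\|\sigma'\|_\infty$.*

**Remark 4.1.** Lemma 3.1 of [10] states that $\lambda_n=O((1+1/(4\alpha^2))^{-nD})$ for the error function. This cannot hold for large $D$. Indeed, Lemma A.1(c), (3) and (9) give $\limsup_n\lambda_n^{1/n}\ge\alpha^2/(1+2\alpha^2)$ at every depth. In Eq. (35) of [10], the exponents in the Cauchy product should add to $i$ rather than $iD$. The orders in $T$ in that paper's theorems are unaffected, and we do not use the lemma.

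**Comparison of hypothesis space.** Section 4 of [10] conjectures that a less smooth decision function makes the two spaces almost the same. They can be made equal.

**Theorem 4.1.** *Let $\sigma$ be a ramp. If $D\ge2$, then $\lambda_n\asymp(n+1)^{-d}$ for all $n\ge0$. Consequently, the RKHS of $k_{\sigma,D}$ equals that of the tangent kernel of a fully connected ReLU network with at least two hidden layers, with equivalent norms. If $D=1$, this equality fails for every decision function.*

Lemma 4.1 is proved in Appendix A, and Theorem 4.1 in Appendix E.

## 5 Conclusion and future direction

On fixed action sets, the decision function determines the order of the minimax regret of soft tree bandits. The ramp recovers the ReLU space and rate. The Fejér function gives the smallest rate that a fixed decision function can guarantee at all large horizons. Each rate refers to its own RKHS, so a smaller rate reflects a stronger assumption on the reward.

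Algorithm 1 uses the limiting kernel, and its constant is exponential in $d$. We have not shown that a finite ensemble trained by gradient descent attains the same rates.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] D. Azevedo and V. A. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. J. Approx. Theory, 2014.

[3] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[4] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[5] R. Camilleri, K. Jamieson and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML, 2021.

[6] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[7] A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.

[8] M. Gromov. On the entropy of holomorphic maps. Enseign. Math., 2003.

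[9] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

[10] S. Iwazaki and S. Suzumura. No-regret bandit exploration based on soft tree ensemble model. NeurIPS, 2024.

[11] D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[12] R. Kanoh and M. Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. ICLR, 2022.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[15] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[16] M. Murray, H. Jin, B. Bowman and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.

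[17] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

## A Spectral estimates

Let $n_T$ be the largest $n\ge1$ with $\bar T\lambda_n\ge1$, and set $n_T=0$ if there is none.

**Lemma A.1.** *Every dot-product kernel satisfies the following, with constants depending only on $d$.*

*(a) $\lambda_{n+2}\le\lambda_n$ for all $n\ge0$.*

*(b) For $n\ge1$, we have $\lambda_n=\sum_jb_j\mu_{j,n}$, summed over $j\ge n$ with $j\equiv n\pmod 2$, where*

$$C^{-1}j^{-(d-1)/2}e^{-Cn^2/j}\le\mu_{j,n}\le Cj^{-(d-1)/2}e^{-n^2/(Cj)}.$$

*(c) $N_n\lambda_n\ge2^{-n}b_n$, and $2^{-n-1}\sum_{j>n}b_j\le\tau_n^2\le\sum_{j>n}b_j$.*

*(d) $\tilde d_T\asymp\min_{n\ge0}\{n^{d-1}+\bar T\tau_n^2\}\asymp n_T^{d-1}+\bar T\tau_{n_T}^2$.*

*Proof.* By the Funk–Hecke formula (see [2]), the degree-$n$ eigenvalue of $u^j$ is zero unless $j-n$ is even and nonnegative. In that case it equals

$$\mu_{j,n}=2^{-j}\binom{j}{(j-n)/2}\cdot\frac{\Gamma(d/2)\,\Gamma((j+n)/2+1)}{\Gamma((j+n+d)/2)}.\tag{2}$$

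Thus $\mu_{j,n+2}/\mu_{j,n}=(j-n)/(j+n+d)\le1$, which gives (a).

The Gamma quotient in (2) has order $j^{1-d/2}$. By Stirling's formula, the binomial probability lies between $C^{-1}j^{-1/2}e^{-Cn^2/j}$ and $Cj^{-1/2}e^{-n^2/(Cj)}$. This gives (b).

For (c), use $uP_0=P_1$ and, for $n\ge1$,

$$uP_n=\frac{n+d-2}{2n+d-2}P_{n+1}+\frac{n}{2n+d-2}P_{n-1}.$$

These identities give $u^j=\mathbb EP_{M_j}(u)$ for a nearest-neighbor Markov chain $M_j$ on the nonnegative integers. The chain starts at $0$ and always steps up with probability at least $1/2$. Hence $\mathbb P(M_n=n)\ge2^{-n}$. Also, $\mathbb P(M_j>n)$ is zero for $j\le n$. For $j>n$ it is at least $2^{-n-1}$, since it suffices that the last $n+1$ steps go up. Summing against $b_j$ proves (c).

For (d), every $n$ satisfies $\tilde d_T\le Cn^{d-1}+\bar T\tau_n^2$. Conversely, (a) shows that each degree $1\le n\le n_T$ with the parity of $n_T$ contributes $N_n$ to $\tilde d_T$. These contributions total at least $c\,n_T^{d-1}$. The degrees above $n_T$ contribute exactly $\bar T\tau_{n_T}^2$. ∎

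*Proof of Lemma 4.1.* Write $b_j^{(D)}$ for the Taylor coefficients of $k_{\sigma,D}$, and put $a_j=0$ for even $j\ge2$. Since $2\mathcal T$ has constant term $1/2$, formula (1) gives

$$b_j^{(1)}=2(j+1)a_j^2,\qquad b_j^{(D)}\ge D2^{1-D}b_j^{(1)}\qquad(j\ge1).\tag{3}$$

The eigenvalues of positive degree inherit this inequality, which proves one direction.

For the other direction, put $F_0=2\mathcal T$ and $F_1=uF_0'$. Then

$$k_{\sigma,1}=F_0+F_1,\qquad k_{\sigma,D}=F_0^D+DF_1F_0^{D-1}.$$

Let $\kappa=k_{\sigma,1}(1)\le1+2\|\sigma'\|_\infty^2$. Split each $F_i$ into its harmonic part of degree at most $n$ and a remainder. Both parts are positive semidefinite kernels, and the remainder is at most $\tau_n^2(k_{\sigma,1})$ at $u=1$.

A product of $D$ factors $F_i$ is therefore a polynomial of degree at most $Dn$ plus a positive semidefinite kernel. The latter is at most $D\kappa^{D-1}\tau_n^2(k_{\sigma,1})$ at $u=1$. It follows that

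$$\tau_{Dn}^2(k_{\sigma,D})\le D(D+1)\kappa^{D-1}\tau_n^2(k_{\sigma,1}).$$

Lemma A.1(d) completes the proof. ∎

## B Analysis of Algorithm 1

### B.1 Proof of Lemma 3.1

We use two classical facts [6]. Let $Y\subset\mathbb C^p$ be the affine cone over a projective variety of pure dimension $d-1$ and degree $\delta$. Let $\mathrm{vol}$ be $2d$-dimensional Hausdorff measure, and put $\omega=\pi^d/d!$. For Euclidean balls and every $y\in Y$,

$$\mathrm{vol}(Y\cap \mathbb B(0,R))=\delta\,\omega R^{2d},\qquad \mathrm{vol}(Y\cap \mathbb B(y,r))\ge\omega r^{2d}.\tag{4}$$

The first is Wirtinger's degree formula, and the second is Lelong's inequality. Neither depends on $p$.

**Step 1: packing.** We claim that a subset of $U(\mathcal X)$ with pairwise distances greater than $r$ has at most

$$2n^{d-1}(1+2/r)^{2d}\tag{5}$$

points.

Let $V(x)\in\mathbb R^p$ list the monomials of degree $n$ in $(1,x)$. Write $v=LV$ with $L:\mathbb R^p\to\mathcal H$ linear. For $\eta>0$, the matrix $L_\eta=(L^*L+\eta I)^{1/2}$ is invertible. As $\eta\to0$, the distances between the unit vectors $L_\eta V(x)/\|L_\eta V(x)\|$ converge to those between the $U(x)$. Since $\mathcal X$ is finite and the separation is strict, it suffices to prove (5) for these unit vectors.

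The points $[1:x]$ lie on the quadric $z_0^2=z_1^2+\dots+z_d^2$ in $\mathbb{CP}^d$, which has dimension $d-1$ and degree $2$. Its image under the degree-$n$ Veronese embedding has degree $2n^{d-1}$. Applying $L_\eta$ preserves dimension and degree.

Our unit vectors lie on the cone $Y$ over the resulting variety. The balls of radius $r/2$ around separated points are disjoint and lie in $\mathbb B(0,1+r/2)$. Comparing volumes by (4) proves (5).

**Step 2: construction of the cells.** For $j\ge6$, let $\mathcal N_j$ be a maximal subset of $U(\mathcal X)$ with pairwise distances greater than $2^{-j}$. By (5),

$$|\mathcal N_j|\le2n^{d-1}2^{2d(j+2)}.$$

Choose $J\ge7$ with $\mathcal N_J=U(\mathcal X)$, and set $\pi_J=U$. For $6\le j<J$, let $\pi_j(x)$ be the point of $\mathcal N_j$ nearest to $\pi_{j+1}(x)$, with a fixed rule for ties. Then $\|\pi_{j+1}(x)-\pi_j(x)\|\le2^{-j}$.

Call the nonempty fibers of $\pi_j$ the *$j$-blocks*. These partitions are nested, so we can list $\mathcal X$ with every block forming an interval. For each $6\le j\le J$, place weight $2^{-(2d+1)j}$ on the first element of every $j$-block. Each element carries total weight at most $1$, and the weights sum to at most $2^{4d}n^{d-1}$.

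Scan the list, and close the current cell when its weight reaches $1$ or a $6$-block ends. The number of cells is at most

$$2^{4d}n^{d-1}+|\mathcal N_6|\le2^{17d}n^{d-1}.$$

Each cell lies in one $6$-block, and $\|U-\pi_6\|\le2^{-5}$. This proves property 1.

**Step 3: chaining within a cell.** A cell has weight at most $2$. Every $j$-block that meets it, except possibly one, begins inside it. The cell therefore meets at most $M_j=1+2^{(2d+1)j+1}$ such blocks, and $2M_j\le2^{3dj}$ for $j\ge7$. On the cell, $\pi_j-\pi_{j-1}$ takes at most $M_j$ values, each of norm at most $2^{1-j}$.

A $1$-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. By Jensen's inequality, any $M$ such variables satisfy $\mathbb E\max_iX_i^2\le4\ln(2M)$. Minkowski's inequality now gives

$$\Big\|\max_{x\in\mathcal C}|\langle\xi,U(x)\rangle|\Big\|_{L^2}\le1+\sum_{j\ge7}2^{2-j}\sqrt{3dj\ln2}\le1+\sqrt d.\qquad∎$$

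### B.2 Proof of Proposition 3.1

We use the following guarantee for MOSS [13, Theorem 9.1]. On at most $K$ arms with $1$-sub-Gaussian noise, its expected regret in $t$ rounds is at most $39\sqrt{Kt}$ plus the sum of the gaps.

Fix a maximizer $x^*$. Write $f^*=f(x^*)$ and $\Delta=f^*-f\le2$. In this proof, $C$ denotes absolute constants.

If $T\le K$, then $R_T\le2T\le2\sqrt{KT}$. Otherwise, let $\ell_*$ be the least integer with $K4^{\ell_*}\ge T$. Then $2^{\ell_*}<2\sqrt{T/K}$. The choice of $K$ ensures that $\tau\le\varepsilon/16$ in every phase $\ell\le\ell_*$. We analyze phases $0,\dots,\ell_*$ as if they were all completed, which can only increase the regret.

**Step 1: estimation error.** Condition on the history before phase $\ell$, which fixes $G$, $s$ and the cells. Let $\xi=G^{-1/2}\sum_i\zeta_i\Phi(x_i)$, summed over the fresh estimation samples. Since $\sum_i\Phi(x_i)\otimes\Phi(x_i)\preceq G$, this vector satisfies the hypothesis of Lemma 3.1. Moreover,

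$$\hat f(x)-f(x)=\langle\xi-G^{-1/2}\theta,\ v(x)\rangle-\langle\theta,\Phi(x)-\psi(x)\rangle .$$

Put $Z_{\mathcal C}=1+\max_{x\in\mathcal C}|\langle\xi,U(x)\rangle|$. We obtain

$$|\hat f(x)-f(x)|\le Z_{\mathcal C}\,s(x)+\tau\quad(x\in\mathcal C),\qquad \mathbb E[Z_{\mathcal C}^2\mid\text{history}]\le9d.\tag{6}$$

Write $Z$ for the variable of the cell containing $x^*$, and $s_\ell^*$ for $s(x^*)$ in phase $\ell$.

**Step 2: widths contract on $A$.** Let $G_+$ and $s_+$ refer to the next phase. Take $x\in A$, and let $z$ be the point chosen in its cell. We have $G_+\succeq256s(z)^{-2}\Phi(z)\otimes\Phi(z)$ and $G_+\succeq I$. Hence

$$s_+(z)\le s(z)/16+\tau\le s(z)/8.$$

Now $\psi/s=G^{1/2}U$ and $\|G_+^{-1/2}G^{1/2}\|\le1$, so

$$\frac{s_+(x)}{s(x)}\le\frac{s_+(z)}{s(z)}+\|U(x)-U(z)\|\le\frac14 .$$

Outside $A$ we still have $s_+\le s$.

**Step 3: the width at $x^*$.** Let $t_\ell=K4^\ell$, and let $Q_\ell$ be the regret of the MOSS run measured against $f^*$. If $\bar\zeta$ is the average noise in that run, then

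$$m=f^*-Q_\ell/t_\ell+\bar\zeta,\qquad \mathbb E\bar\zeta^2\le1/t_\ell\le\varepsilon^2 .\tag{7}$$

There are three cases.

- If $x^*\in A$, then $s_{\ell+1}^*\le s_\ell^*/4$.
- If $s_\ell^*\le\varepsilon$, then $s_{\ell+1}^*\le\varepsilon$.
- Otherwise, $\beta s_{\ell+1}^*\le\beta s_\ell^*<m-\hat f(x^*)\le|\bar\zeta|+Zs_\ell^*+\tau$.

In every case,

$$(s_{\ell+1}^*)^2\le\tfrac1{16}(s_\ell^*)^2+\varepsilon^2+3\beta^{-2}\big(\bar\zeta^2+Z^2(s_\ell^*)^2+\tau^2\big).$$

The width $s_\ell^*$ is fixed before the phase, and $27d/\beta^2=3/49\le1/16$. Thus (6) and (7) give

$$\mathbb E(s_{\ell+1}^*)^2\le\tfrac18\mathbb E(s_\ell^*)^2+2\cdot4^{-\ell}.$$

Since $s\le1+\tau\le2$ throughout, induction yields $\mathbb E(s_\ell^*)^2\le16\cdot4^{-\ell}$.

**Step 4: regret of the baseline run.** Let $x^\circ$ be the MOSS action selected in the cell of $x^*$. By its definition and (6),

$$\Delta(x^\circ)\le Zs_\ell^*+\frac{(s_\ell^*)^2}{\varepsilon}+\Big(Zs(x^\circ)-\frac{s(x^\circ)^2}{\varepsilon}\Big)+2\tau\le\frac{Z^2\varepsilon}2+\frac{2(s_\ell^*)^2}{\varepsilon}+2\tau .$$

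The last step uses $Zs\le Z^2\varepsilon/4+s^2/\varepsilon$ twice. Hence $\mathbb E\Delta(x^\circ)\le Cd\varepsilon$. The MOSS guarantee and (7) then give

$$\mathbb EQ_\ell\le t_\ell\,\mathbb E\Delta(x^\circ)+39\sqrt{Kt_\ell}+2K\le CdK2^\ell,\qquad \mathbb E(f^*-m)_+\le Cd\varepsilon.\tag{8}$$

**Step 5: regret of the estimation samples.** A point $z\in A$ chosen in cell $\mathcal C$ satisfies

$$\Delta(z)\le(f^*-m)_++(\beta+Z_{\mathcal C})s(z)+\tau.$$

It receives at most $260/s(z)^2$ copies, and $s(z)>\varepsilon$. The sum of the gaps of all copies added in phase $\ell$ is therefore at most

$$260\sum_{\mathcal C}\Big[\frac{(f^*-m)_++\tau}{\varepsilon^2}+\frac{\beta+Z_{\mathcal C}}{\varepsilon}\Big].$$

This sum runs over all cells, of which there are at most $K$. By (6) and (8), its expectation is at most $CdK2^\ell$. Adding over the earlier phases shows that playing $S_\ell$ costs at most $CdK2^\ell$ in expectation.

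Finally, summing this cost and (8) over $\ell\le\ell_*$ gives $\mathbb ER_T\le CdK2^{\ell_*}\le Cd\sqrt{KT}$. Substituting the value of $K$ proves the proposition. ∎

## C Proof of Theorem 3.1

**Upper bound.** If $n_T=0$, then $\tilde d_T=\bar T\tau_0^2$. Every $f$ is within $B\tau_0$ of its spherical mean, so any policy has $R_T\le2TB\tau_0=2\nu\sqrt{T\tilde d_T}$.

Otherwise, put $\bar\nu=\max\{\nu,B\sqrt{k(1)}\}$ and divide the rewards by $\bar\nu$. Take

$$\Phi(x)=(B/\bar\nu)\big(\sqrt{\lambda_n}\,Y_{n,i}(x)\big)_{n,i},$$

and let $\psi$ keep the coordinates of degree at most $n_T$. Its norm is constant on the sphere, and positive because $\lambda_{n_T}>0$. Assumption 3.1 holds with $\tau=B\tau_{n_T}/\bar\nu$. Proposition 3.1 and Lemma A.1(d) bound the regret by

$$C_d\,\bar\nu\sqrt{T\big(n_T^{d-1}+\bar T\tau_{n_T}^2\big)}\le C_d'\,\bar\nu\sqrt{T\tilde d_T}.$$

**Lower bound (after [15]).** We may assume $\tilde d_T>0$. Take Gaussian noise of variance $\nu^2$. Put $w_n=\min\{1,\bar T\lambda_n\}$ and $c=\nu/(2\sqrt{T\tilde d_T})$. For $z$ uniform on the sphere, define

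$$f_z(x)=c\sum_{n\ge1}w_nN_nP_n(x^\top z).$$

Omitting terms with $\lambda_n=0$, its squared RKHS norm is

$$c^2\sum_n w_n^2N_n/\lambda_n\le c^2\bar T\tilde d_T=B^2/4.$$

Also, $|f_z|\le f_z(z)=H:=c\,\tilde d_T$. For each fixed $x$,

$$\mathbb E_zf_z(x)=0,\qquad \mathbb E_zf_z(x)^2=c^2\sum_nw_n^2N_n\le\frac{\nu^2}{4T}.$$

Given $\eta>0$, uniform continuity provides a finite $\mathcal X$ with $\max_{\mathcal X}f_z\ge H-\eta$ for all $z$. Fix a policy, and let $\mathbb P_z$ and $\mathbb P_0$ be the laws of its history under $f_z$ and under the zero reward.

The chain rule gives $\mathbb E_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

The sum $\sum_tf_z(x_t)$ lies in $[-TH,TH]$. Its mean under $\mathbb P_0$, averaged over $z$, is zero. Its mean under $\mathbb P_z$, averaged over $z$, is thus at most $TH/2$. The average regret is at least

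$$TH/2-T\eta=\tfrac\nu4\sqrt{T\tilde d_T}-T\eta.$$

Letting $\eta\to0$ completes the proof. ∎

## D Proofs of Theorems 3.2–3.4

### D.1 Proof of Theorem 3.2, except for the ramp

By Theorem 3.1 and Lemma 4.1, it suffices to find the order of $\tilde d_T$ when $D=1$. In that case, $b_j$ and $\lambda_j$ vanish for even $j\ge2$.

Let $\chi_j$ be the norm of a standard Gaussian vector in $\mathbb R^j$. We have $\sqrt j\,a_j=\mathbb E\sigma'(g)h_{j-1}(g)$ and

$$\mathbb Ee^{i\omega g}h_{j-1}(g)=\frac{(i\omega)^{j-1}e^{-\omega^2/2}}{\sqrt{(j-1)!}}.$$

In all the cases below, $\varphi$ is integrable. Fourier inversion and (3) give, for odd $j$,

$$ja_j^2=\frac{((j-2)!!)^2}{2\pi\,(j-1)!}\big(\mathbb E\varphi(\chi_j)\big)^2,\qquad b_j\asymp j^{-1/2}\big(\mathbb E\varphi(\chi_j)\big)^2.\tag{9}$$

**Order $p$.** Jensen's inequality and $\mathbb E\chi_j^p\le j^{p/2}$ give $\mathbb E\varphi(\chi_j)\ge C^{-1}e^{-Cj^{p/2}}$. The bound $\mathbb P(\chi_j\le\sqrt j/2)\le e^{-cj}$ gives $\mathbb E\varphi(\chi_j)\le Ce^{-cj^{p/2}}$. Thus $b_j=\exp(-\Theta(j^{p/2}))$ along odd $j$.

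For every $j$,

$$j^{p/2}+n^2/j\ge n^{2p/(p+2)}.$$

The two sides have the same order at the least odd $j\ge n^{4/(p+2)}$, and this $j$ is at least $n$. Lemma A.1(b) therefore gives $\lambda_n=\exp(-\Theta(n^{2p/(p+2)}))$ along odd $n$. For the upper bound, half of the exponent in $b_j$ is reserved to make the sum over $j$ converge. Lemma A.1(d) now yields

$$\tilde d_T\asymp(\ln T)^{(d-1)(1/2+1/p)}.$$

The error function has $\varphi(\omega)=e^{-\omega^2/(4\alpha^2)}$, so its order is $2$. The logistic function has $\varphi(\omega)=(\pi\omega/\alpha)/\sinh(\pi\omega/\alpha)$, so its order is $1$.

**Fejér.** Here $\varphi(\omega)=(1-|\omega|/\alpha)_+$, so

$$\tfrac12\mathbb P(\chi_j\le\alpha/2)\le\mathbb E\varphi(\chi_j)\le\mathbb P(\chi_j\le\alpha).$$

By the formula for the volume of a Euclidean ball, both sides are $j^{-j/2}e^{O(j)}$. Hence $b_j=j^{-j}e^{O(j)}$ for odd $j$. Lemma A.1(c) gives $\tau_n^2\le n^{-n}e^{O(n)}$ and, for odd $n$, $\lambda_n\ge n^{-n}e^{-O(n)}$. By Lemma A.1(d), $\tilde d_T\asymp(\ln T/\ln\ln T)^{d-1}$. ∎

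### D.2 Proof of Theorem 3.3

Smooth the decision function with a Gaussian:

$$F(z)=\mathbb E\sigma(z+g)-\tfrac12=\sum_{j\ge1}\frac{a_jz^j}{\sqrt{j!}}.\tag{10}$$

The series follows from $e^{zg-z^2/2}=\sum_jh_j(g)z^j/\sqrt{j!}$. It defines an entire function with $|F|\le1/2$ on $\mathbb R$ and $F'(0)=a_1>0$.

Suppose that $(j!\,a_j^2)^{1/j}\to0$. Then for every $\eta>0$ we have $|F(z)|\le C_\eta e^{\eta|z|}$ on $\mathbb C$. Bernstein's inequality for entire functions of exponential type $\eta$ [4] states that $\sup_{\mathbb R}|F'|\le\eta\sup_{\mathbb R}|F|$. Letting $\eta\to0$ contradicts $a_1>0$.

Hence there is $c>0$ such that $a_n^2\ge c^n/n!$ for infinitely many $n$. By (3) and Lemma A.1(c), the kernel $k_{\sigma,D}$ has $\lambda_n\ge n^{-2n}$ for infinitely many $n$.

For each such $n$, take $T=\lceil\nu^2n^{2n}/B^2\rceil$. Then $n_T\ge n$, and $\ln T/\ln\ln T\sim2n$ along this sequence. Lemma A.1(d) and the lower bound in Theorem 3.1 finish the proof, since their constants depend only on $d$. ∎

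### D.3 Proof of Theorem 3.4

**Lower bound.** By (3), it suffices to treat $D=1$. Let $a_1\ge a$ and $n\ge1$, and put $\delta_n^2=\sum_{j>n}a_j^2$. Let $F_n$ be the degree-$n$ Taylor polynomial of (10). By Cauchy–Schwarz,

$$|F(z)-F_n(z)|\le\delta_ne^{z^2/2}\qquad(z\in\mathbb R).$$

Set $R=2n/a$. If $\delta_n\le e^{-R^2/2}$, then $|F_n|\le3/2$ on $[-R,R]$. Bernstein's inequality for polynomials would then give

$$a_1=F_n'(0)\le\frac nR\max_{[-R,R]}|F_n|\le\frac{3a}4,$$

a contradiction. Thus $\delta_n^2>e^{-4n^2/a^2}$.

By (3) and Lemma A.1(c), $\tau_n^2\ge e^{-C_an^2}$ for all $n\ge1$, with $C_a$ depending only on $a$. For large $T$, every $0\le n\le\sqrt{\ln T/(2C_a)}$ therefore satisfies $T\tau_n^2\ge\sqrt T$. Lemma A.1(d) gives $\tilde d_T\ge c(\ln T)^{(d-1)/2}$ uniformly in $\sigma$, and Theorem 3.1 applies.

**Construction.** Let $q$ be the least odd integer with $q\ge2\sqrt{\ln T}$, and let $\mathsf C_q$ be the Chebyshev polynomial of degree $q$. Then

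$$\rho(z)=\big(\mathsf C_q(z/q)/z\big)^2$$

is an even, nonnegative polynomial of degree $2q-2$.

On $[-q,q]$ we have $|\mathsf C_q(z/q)|=|\sin(q\arcsin(z/q))|$. Hence $\rho\le\min\{1,z^{-2}\}$ on that interval, and $\rho\ge4/\pi^2$ on $[-1,1]$. In particular, $W:=\int_{-q}^q\rho$ lies in $[8/\pi^2,4]$.

Let $\sigma$ have density $W^{-1}\rho\,\mathbf 1_{[-q,q]}$. This $\sigma$ is a nondecreasing polynomial of degree $2q-1$, clipped to $[0,1]$. It satisfies

$$\|\sigma'\|_\infty\le\pi^2/8<2,\qquad a_1\ge\mathbb P(|g|\le1)/\pi^2>1/15 .$$

For $|z|\ge q$, we have $|\mathsf C_q(z/q)|\le(2|z|/q)^q\le e^{|z|}$, so $\rho(z)\le e^{2|z|}$. Since $\rho$ has no Hermite component above degree $2q-2$,

$$\sum_{j\ge2q}ja_j^2\le\mathbb E\big(\sigma'(g)-\rho(g)/W\big)^2\le2\,\mathbb E\big[e^{4|g|}\mathbf 1_{|g|>q}\big]\le Ce^{-q^2/4}\le C/T.$$

The third inequality is Cauchy–Schwarz.

At depth one, (3) and Lemma A.1(c) give $\tau_{2q}^2=O(1/T)$. Lemma A.1(d) then gives $\tilde d_T=O(q^{d-1})$. Because $\|\sigma'\|_\infty<2$, both $k_{\sigma,D}(1)$ and the constants in Lemma 4.1 are bounded independently of $T$. Theorem 3.1 yields the claimed upper bound at every fixed depth. ∎

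## E Proof of Theorem 4.1 and the ramp rate

Put $z_0=1/(2\alpha)$, and let $\phi$ be the standard Gaussian density. The ramp has derivative $\alpha\mathbf 1_{(-z_0,z_0)}$. Using $(\phi h_{j-2})'=-\sqrt{j-1}\,\phi h_{j-1}$, we obtain

$$a_j=-\frac{2\alpha\,\phi(z_0)\,h_{j-2}(z_0)}{\sqrt{j(j-1)}}\qquad(j\ge3\text{ odd}).$$

At a fixed point, the Hermite polynomials satisfy [17, §8.22]

$$h_j(z_0)=\Big(\frac2{\pi j}\Big)^{1/4}e^{z_0^2/4}\Big(\cos\big(z_0\sqrt j-j\pi/2\big)+o(1)\Big).$$

Hence $a_j^2=c_\alpha j^{-5/2}\big(\sin^2(z_0\sqrt j)+o(1)\big)$ along odd $j$, with $c_\alpha>0$. By comparison with an integral, the average of $\sin^2(z_0\sqrt j)$ over odd $j\in[J,2J]$ tends to $1/2$. For large $J$, therefore,

$$a_j^2\le Cj^{-5/2},\qquad \sum_{J\le j\le2J}ja_j^2\ge cJ^{-1/2}.\tag{11}$$

**Upper bound on the eigenvalues.** The coefficient bound $O((j+1)^{-5/2})$ is preserved under convolution. So (1) gives $b_j=O(j^{-3/2})$ at every fixed depth. By Lemma A.1(b),

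$$\lambda_n\le C\sum_{j\ge1}j^{-1-d/2}e^{-n^2/(Cj)}=O(n^{-d}).$$

**Lower bound on the eigenvalues.** Let $D\ge2$ and let $j$ be odd. By (3), $b_j\ge c\,ja_j^2$. Choosing the linear term from a second factor of $(2\mathcal T)^D$ also gives $b_{j+1}\ge c\,ja_1^2a_j^2$.

By (11), for large $n$, the coefficients $b_j$ with $n^2\le j\le2n^2+1$ and $j\equiv n\pmod2$ sum to at least $c/n$. For these $j$, Lemma A.1(b) gives $\mu_{j,n}\ge cn^{-(d-1)}$. Thus $\lambda_n\ge cn^{-d}$ for all large $n$. Lemma A.1(a) shows that the remaining eigenvalues are positive.

**Equality of the spaces.** The ReLU tangent kernel with at least two hidden layers is a dot-product kernel whose eigenvalues have order $n^{-d}$ along both parities [3]. By Lemma A.1(a), all of them are positive. The two kernels share their eigenfunctions and have comparable eigenvalues, so their RKHSs coincide and their norms are equivalent.

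If $D=1$, then (3) shows that $\lambda_2=0$ for every decision function. The two spaces then differ.

**The ramp rate.** For $D\ge2$, the estimate $\lambda_n\asymp(n+1)^{-d}$ gives $\tilde d_T\asymp T^{(d-1)/d}$. Lemma 4.1 extends this to $D=1$. Theorem 3.1 then gives $\mathcal R_T\asymp T^{(2d-1)/(2d)}$, which is the first row of Theorem 3.2. ∎
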